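# Mean Square Capacity of Power Constrained Fading Channels without Feedback at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square stabilization of a discrete-time LTI plant over a channel with i.i.d. fading, Gaussian noise and power limit $P$, when the encoder gets no feedback, either from the receiver or through the plant. The decoder knows the fading, whose diversity order $d$ is assumed to be at least one. This covers Rayleigh, Rician and Nakagami-$m$ fading with $m\ge1$. We prove that the mean square capacity is $\frac{d}{d+1}\cdot\frac12\log P+O(\log\log P)$ as $P\to\infty$. Under Rayleigh fading, removing feedback therefore halves the capacity to first order. For a plant with $n$ unstable eigenvalues $\lambda_i$, the required value of $\frac12\log P$ is, within $O(n\log\log P)$, the largest root $\mathcal L$ of $\sum_i \log|\lambda_i|/(d\mathcal L-\log|\lambda_i|)=1/d$. The same results hold with a fixed noisy feedback link of bounded Rényi divergence, such as a binary symmetric channel. The converse applies even without disturbances, when the encoder knows the whole source in advance.

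## I. Introduction

The channel quality needed to stabilize an unstable plant depends on what the transmitter knows. Over a noiseless link only the data rate matters [2]. Over a noisy link, moment stability also requires errors to be corrected exponentially fast [3], and the attainable speed depends on feedback.

Xu, Xie and Xiao [1] considered a channel with both fading and additive noise. With unit noise variance and perfect output feedback, their scheme stabilizes a scalar plant whenever
$$\log|\lambda|<C_{\rm MSC}:=-\tfrac12\log \mathbb E\{(1+g^2P)^{-1}\}.$$
They gave bounds for vector plants, which were refined for lossy channels in [6]. They ended by asking what the capacity becomes when the feedback link is absent or noisy.

Several earlier results bear on this question. Sahai and Mitter reduced the tracking of a disturbed scalar process to anytime communication [5]. They also showed that different modes can need different protection [4]. Tree codes give sufficient conditions without feedback [5], [7]. Converses are known for fixed-delay coding [8], burst erasures [10] and streaming over fading channels [9]. Together, [5] and [9] suggest the scalar factor $d/(d+1)$ for a disturbed plant.

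These converses concern data that reach the encoder gradually. In [1] the only unknown is the initial state, so the encoder holds all the data at time zero and can send any part early. Como, Fagnani and Zampieri [11] studied this situation for digital channels and obtained bounds that do not meet in general.

This paper answers the question of [1] at high SNR, in every dimension, for diversity order $d\ge1$. The feedback may be absent, or noisy with bounded Rényi divergence. The main new step is a converse for encoders that know the source in advance. It combines the constraints at all horizons to show that sending early gives no first-order gain. A matching scheme interleaves the modes among the binary digits of each channel input.

Section II gives the model. Sections III and IV treat scalar and vector systems. Section V evaluates the bounds, and Section VI concludes.

## II. Problem Formulation and Preliminaries

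Logarithms are to base two, except $\ln$, and $\chi^t=(\chi_0,\dots,\chi_t)$. The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n, \tag{1}$$
with $(A,B)$ controllable. Its eigenvalues, listed with multiplicity, satisfy $a_i:=\log|\lambda_i|\ge0$. We use real coordinates in which $A$ is block diagonal and the eigenvalues of each block have a common modulus.

The state $x_0$ is zero-mean Gaussian with positive definite covariance. The $w_t$ are i.i.d. zero-mean Gaussian with arbitrary covariance. The case $w_t\equiv0$ is the plant of [1].

The channel is
$$r_t=g_ts_t+n_t,\qquad \mathbb E s_t^2\le P\ \text{ for all }t, \tag{2}$$
where the $n_t$ are i.i.d. standard Gaussian and the $g_t$ are i.i.d. with $\mathbb Eg_t^2=1$. All primitive random variables are independent. The controller observes $y_t=(g_t,r_t)$ and chooses $u_t$ as a function of $y^t$. We take $P\ge4$ and write
$$L=\tfrac12\log P,\qquad C_{\rm Sh}=\mathbb E\{\tfrac12\log(1+g^2P)\}\le L+\tfrac12 .$$
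The fading has *diversity order* $d$ if, for some $0<c_1\le1\le c_2$,
$$c_1x^d\le\Pr(g^2\le x)\le c_2x^d,\qquad 0<x\le1. \tag{3}$$
Rayleigh and Rician amplitudes have $d=1$, and Nakagami-$m$ amplitudes have $d=m$.

**What the encoder sees.** If the encoder observed $x_t$, the controller could signal to it through $u_t$, and the plant would act as a feedback link [3]. We exclude this. The encoder observes only the uncontrolled response
$$\xi_{t+1}=A\xi_t+w_t,\qquad \xi_0=x_0 .$$
When $w_t\equiv0$, it thus knows just $x_0$, as does the encoder constructed in [1] once its feedback is removed.

We also allow a noisy memoryless return link. The controller sends $q_t$, a function of $y^t$, and the encoder alone receives $z_t\sim K_{q_t}$. Thus $s_t=f_t(\xi^t,z^{t-1})$. We assume
$$\beta:=\sup_{q,q'}\log\int\frac{dK_q}{dK_{q'}}\,dK_q<\infty. \tag{4}$$
This is the largest order-two Rényi divergence between output laws of the link. Three examples follow.

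- With no feedback, $\beta=0$.
- A binary symmetric link with crossover probability $0<\epsilon\le\frac12$ has $\beta\le\log(1/\epsilon)$.
- A unit-noise Gaussian link with $|q_t|\le\bar q$ has $\beta=4\bar q^2\log e$. Gaussian links with unbounded inputs are not covered.

Shared randomness is allowed. The plant is *stabilizable* if some scheme gives $\sup_t\mathbb E\|x_t\|^2<\infty$. When $w_t\equiv0$, our constructions also give $\mathbb E\|x_t\|^2\to0$, as required in [1].

The first lemma is the usual reduction of control to estimation, also used in [1].

**Lemma 1.** The plant is stabilizable if and only if some scheme has estimates $\hat\xi_t(y^{t-1})$ of $\xi_t$ with bounded mean square error. If $w_t\equiv0$ and this error tends to zero, then $\mathbb E\|x_t\|^2\to0$ can be achieved.

*Proof.* The difference $x_t-\xi_t=\sum_{j<t}A^{t-1-j}Bu_j$ is a function of $y^{t-1}$. Given a stabilizing scheme, take $\hat\xi_t=\xi_t-x_t$. Conversely, choose $K_c$ with $A+BK_c$ stable and let $u_t=K_c(\hat\xi_t+x_t-\xi_t)$. Then
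$$x_{t+1}=(A+BK_c)x_t+BK_c(\hat\xi_t-\xi_t)+w_t. \qquad\blacksquare$$

The second lemma says that one channel use reveals little about a variable that is already almost known.

**Lemma 2.** Let $Y$ be the output pair of one use of (2) with input $s$, where $\mathbb Es^2\le P$. Let the fading and noise be independent of $(s,D,S)$. If $D$ can be guessed from $S$ with error probability at most $\eta\le\frac12$, then
$$I(D;Y|S)\le h_2(\eta)+\tfrac\eta2\log(1+P/\eta),$$
where $h_2$ is the binary entropy. The bound tends to zero with $\eta$.

*Proof.* Let $J$ indicate a wrong guess and put $\eta'=\Pr(J=1)$. On $J=0$, the variable $S$ determines $D$. Hence
$$I(D;Y|S)\le h_2(\eta')+\eta' I(D;Y|S,J=1).$$
Conditioning on $J=1$ leaves the channel law unchanged, and $\mathbb E\{s^2|J=1\}\le P/\eta'$. The last mutual information is therefore at most $\frac12\log(1+P/\eta')$. The resulting bound increases with $\eta'\le\eta$. ∎

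## III. Scalar Systems

Let $A=\lambda$ and $B=1$. The mean square capacity is the supremum of $\log|\lambda|$ over stabilizable plants. Define
$$k_0=1+\tfrac12\log(1/c_1),\qquad \delta=3\log(1+L)+21+\tfrac12\log c_2 .$$

**Theorem 1.** Assume (3) with $d\ge1$. The scalar plant is stabilizable without feedback if
$$\log|\lambda|\le\frac{d}{d+1}L-\delta-2. \tag{5}$$
With any return link satisfying (4), it is stabilizable only if
$$\log|\lambda|\le\frac{d}{d+1}(L+k_0)+\frac\beta2. \tag{6}$$

Both proofs are written so that they also serve Section IV.

### A. Proof of Necessity

We prove a bound that holds in every dimension and does not need (3).

**Lemma 3.** Suppose $p:=\Pr(g^2P\le1)>0$. Put $\kappa=\frac12\log(1/p)$ and $b_i=(a_i-\beta/2)^+$. If (1) is stabilizable, then
$$\sum_{i=1}^n\frac{b_i}{1-\min\{1/2,\ b_i/\kappa\}}\le C_{\rm Sh}+\frac12. \tag{7}$$

Here $\kappa>0$, since $\mathbb Eg^2=1$ and $P\ge4$.

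The intuition is as follows. A run of $e$ deep fades has probability $2^{-2\kappa e}$. Despite such a run, a stabilizing controller without feedback must know about $a_iT-\kappa e$ digits of mode $i$ at time $T$. For one fixed horizon, priority encoding [12] meets requirements of this kind more cheaply than (7) suggests. We therefore have to compare different horizons.

Fix a stabilizing scheme. All limits below are in time, with $P$ and the scheme fixed. The index $i$ runs over the modes with $b_i>0$. Choose $0<F_i<b_i$ and set
$$\theta_i=\min\{1/2,\ F_i/\kappa\},\qquad \phi_i=\frac1{2(1-\theta_i)}\in(\tfrac12,1].$$
Letting $F_i\uparrow b_i$ at the end, it suffices to show
$$\sum_iF_i\phi_i\le\tfrac12\big(C_{\rm Sh}+\tfrac12\big). \tag{8}$$

#### 1) Digits that survive a fade

Write $x_0=\sigma\zeta+\zeta'$, where $\sigma>0$ is small, $\zeta$ is standard Gaussian, and $\zeta'$ is an independent Gaussian vector. With $\Phi$ the normal distribution function, the variables $U_i=\Phi(\zeta_i)$ are independent and uniform. For a vector $\tau\ge0$, let $D(\tau)$ consist of the first $\lfloor F_i\tau_i\rfloor$ binary digits of each $U_i$.

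Let $\Omega$ collect all primitive randomness other than $\zeta$. It comprises $\zeta'$, the disturbances, the shared randomness and the randomness of both links. Each $s_t$ is a function of $(\zeta,\Omega)$, and $\Omega$ is independent of $\zeta$.

Feed the inputs $s_t$ into two auxiliary channels, which have fresh fading and noise and do not affect the loop. The first is a copy of (2), with outputs $Y_t$. The second has its fading conditioned on $g^2P\le1$, and has outputs $Z_t$. Both outputs include the fading value. For real $T\ge1$ and a set $E$ of times in $[0,T)$, the *spliced sequence* $(\tilde y_t)_{t<T}$ equals $Z_t$ on $E$ and $Y_t$ elsewhere.

**Claim.** There are numbers $\eta_T\to0$ with the following property. If $e\ge0$, $|E|\le e+1$ and $\tau_i\le(T-e/\theta_i)^+$ for all $i$, then $D(\tau)$ can be guessed from $\Omega$ and the spliced sequence with error probability at most $\eta_T$.

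To prove this, apply the estimator of Lemma 1 to $\tilde y$. Let $\tilde\xi$ be the resulting estimate of $\xi_{\lceil T\rceil}$.

Consider the joint law of $\zeta$, $\zeta'$, the disturbances, the shared randomness and $(y_t,\tilde y_t,z_t)_{t<T}$. Define a reference law by two changes. First, $\tilde y$ has the original fading law at all times. Second, the feedback symbols are computed from $\tilde y$ instead of $y$.

Under the reference law, the source together with $(\tilde y,z)$ is a copy of the original loop. Its expectation $\mathbb E'$ therefore satisfies $\mathbb E'\|\xi_{\lceil T\rceil}-\tilde\xi\|^2\le c$. Here and below, $c$ denotes constants independent of $T$, $E$ and $e$.

The density of the actual law with respect to the reference law is
$$\varrho=\prod_{t<T}\frac{dK_{q_t(y^t)}}{dK_{q_t(\tilde y^t)}}(z_t)\ \prod_{t\in E}\frac{\mathbf 1\{\tilde g_t^2P\le1\}}p .$$
Successive conditioning and (4) give $\mathbb E'\varrho^2=\mathbb E\varrho\le2^{\beta\lceil T\rceil}p^{-|E|}$. By the Cauchy–Schwarz inequality,
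$$\mathbb E\|\xi_{\lceil T\rceil}-\tilde\xi\|\le c\,2^{\beta T/2+\kappa e}.$$

Given $\Omega$, the vector $\xi_{\lceil T\rceil}$ equals $\sigma A^{\lceil T\rceil}\zeta$ plus a known term. The block of $A^{-\lceil T\rceil}$ containing coordinate $i$ has norm at most $cT^n2^{-a_iT}$. Since $\Phi$ is Lipschitz, we obtain estimates with
$$\mathbb E|\hat U_i-U_i|\le cT^n2^{-b_iT+\kappa e}.$$

Suppose $k\ge1$ digits of $U_i$ are requested. Since $F_i/\theta_i\ge\kappa$, we have $k\le F_iT-\kappa e$. Thus
$$2^k\,\mathbb E|\hat U_i-U_i|\le\varepsilon:=cT^n2^{-(b_i-F_i)T}.$$
These digits are read correctly from $\hat U_i$ unless $|\hat U_i-U_i|\ge2^{-k}\sqrt\varepsilon$, or $U_i$ lies within $2^{-k}\sqrt\varepsilon$ of a multiple of $2^{-k}$. The two events have total probability at most $3\sqrt\varepsilon$. Summing over $i$ proves the claim.

#### 2) Information at one horizon

All mutual informations from now on are conditioned on $\Omega$. Put
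$$I_t=I(\zeta;Y_t|Y^{t-1}),\qquad I_t(\tau)=I(D(\tau);Y_t|Y^{t-1}).$$
Then $0\le I_t(\tau)\le I_t\le C_{\rm Sh}$, and $I_t(\tau)$ is nondecreasing in each $\tau_i$.

Since $\phi_i\le1$, the claim with $E=\emptyset$ and Fano's inequality give
$$\sum_{t<T}I_t(T\phi)\ge T\sum_iF_i\phi_i-o(T). \tag{9}$$

Next, let $\tau'$ be obtained from $\tau$ by setting to zero every coordinate with $\tau_i\le t$. By the claim at horizon $t$, the omitted digits can be guessed from $(\Omega,Y^{t-1})$. The chain rule and Lemma 2 give, uniformly in $\tau$,
$$I_t(\tau)\le I_t(\tau')+o(1),\qquad t\to\infty. \tag{10}$$

For an upper bound, let $V$ consist of $Z_t$ for $t<T/2$ and $Y_t$ for $T/2\le t<T$. The auxiliary channels are memoryless, and each $Z_t$ carries at most half a bit. Hence
$$I(\zeta;V)\le(T/2+1)\big(C_{\rm Sh}+\tfrac12\big).$$
The chain rule also gives
$$\sum_{t<T}I_t\le I(\zeta;V)+\sum_{t<T/2}I(\zeta;Y_t|Y^{t-1},V). \tag{11}$$

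For $t<T/2$, define
$$\tau_i^{T,t}=\Big(T-\frac{T/2-t}{\theta_i}\Big)^+,\qquad D=D(\tau^{T,t}).$$
The pair $(Y^{t-1},V)$ contains the sequence spliced on $[t,T/2)$, so the claim applies to $D$. Uniformly in $t<T/2$,
$$\begin{aligned}
I(\zeta;Y_t|Y^{t-1},V)&=I(D;Y_t|Y^{t-1},V)+I(\zeta;Y_t|Y^{t-1},V,D)\\
&\overset{(a)}\le o(1)+I(\zeta,V;Y_t|Y^{t-1},D)\\
&\overset{(b)}=o(1)+I_t-I_t(\tau^{T,t}).
\end{aligned}$$
Step (a) uses Lemma 2 and the chain rule. Step (b) holds because $Y_t$ is independent of $(V,Y^{t-1})$ given $(\zeta,\Omega)$, and $D$ is a function of $\zeta$. Substituting in (11),
$$\sum_{t<T/2}I_t(\tau^{T,t})+\sum_{T/2\le t<T}I_t\le\frac T2\big(C_{\rm Sh}+\tfrac12\big)+o(T). \tag{12}$$

#### 3) Comparing horizons

For $t\ge1$ and $0<x<1$, define
$$\Gamma_t(x)=I_t(t\phi/x),\qquad
G_t(x)=\begin{cases}I_t(\tau^{t/x,\,t}),&x<1/2,\\ I_t,&x\ge1/2.\end{cases}$$
The summands of (9) and (12) are $\Gamma_t(t/T)$ and $G_t(t/T)$, respectively. The key fact is the reflection inequality
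$$\Gamma_t(1-x)\le G_t(x)+o(1),\qquad t\to\infty, \tag{13}$$
which holds uniformly in $x$.

For $x\ge\frac12$, it follows from $I_t(\tau)\le I_t$. Let $x<\frac12$. By (10), we may discard from $\Gamma_t(1-x)$ all coordinates with $\phi_i\le1-x$. The remaining coordinates satisfy $1-\phi_i<x<\frac12$. By monotonicity, it suffices to check for them that
$$\frac{\phi_i}{1-x}\le\frac1x\Big(1-\frac{1/2-x}{\theta_i}\Big).$$
This is equivalent to
$$2(1-\theta_i)(1-x)\big(x-\tfrac12+\theta_i\big)-\theta_ix\ge0 .$$
The left side is a concave quadratic in $x$. It vanishes at $x=1-\phi_i$ and equals $\theta_i(\frac12-\theta_i)\ge0$ at $x=\frac12$. It is therefore nonnegative in between, which proves (13).

Now average over horizons. The substitution $x=t/T$ gives
$$\begin{aligned}
\int_1^S\sum_{1\le t<T}G_t(t/T)\frac{dT}{T^2}
&=\sum_{1\le t<S}\frac1t\int_{t/S}^1G_t(x)\,dx\\
&=\sum_{1\le t<S}\frac1t\int_0^1G_t(x)\,dx+O(1),
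\end{aligned}$$
because $0\le G_t\le C_{\rm Sh}$. The same identity holds for $\Gamma_t$. Integrate (9) and (12) against $dT/T^2$. The terms with $t=0$ contribute $O(1)$. Using (13) between the two results, we obtain
$$\begin{aligned}
\Big(\sum_iF_i\phi_i\Big)\ln S&\le\sum_{1\le t<S}\frac1t\int_0^1\Gamma_t(x)\,dx+o(\ln S)\\
&\le\sum_{1\le t<S}\frac1t\int_0^1G_t(x)\,dx+o(\ln S)\\
&\le\tfrac12\big(C_{\rm Sh}+\tfrac12\big)\ln S+o(\ln S).
\end{aligned}$$
Letting $S\to\infty$ proves (8), and hence Lemma 3. ∎

#### 4) Proof of necessity

Put $L'=L+k_0$. Then $C_{\rm Sh}+\frac12\le L'$, and (3) with $d\ge1$ gives $\kappa\le dL'$. So (7) remains true with $dL'$ in place of $\kappa$ and $L'$ on the right.

If some $b_i>dL'/2$, its term alone would be $2b_i>dL'\ge L'$, which is impossible. Hence every $b_i\le dL'/2$, and
$$\sum_i\frac{b_i}{dL'-b_i}\le\frac1d. \tag{14}$$
For $n=1$, this gives (6). ∎

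### B. Proof of Sufficiency

The construction combines a zooming quantizer [2] with a random Toeplitz tree code [7]. As in [13], we view a fade as erasing the low-order digits of the input. Giving every mode a share of every transmission follows the idea of [12].

Let $M=\lfloor L\rfloor$. The input $s_t$ is an integer with $M$ binary digits, so $s_t^2\le P$ always. Number the digit positions $1,\dots,M$ from the most significant. For a set of positions, let $W(N)$ count those among the first $N$. The set has *share* $\omega\in(0,1]$ if $W(N)\ge\omega N-1$ for all $0\le N\le M$.

**Lemma 4.** Assume (3) with any $d>0$. Consider an $m\times m$ block of $A$ whose eigenvalues have modulus $2^a\ge1$. Give it a set of positions with share $\omega$, where
$$m(a+\delta)\le\omega\Big(M-1-\frac{a+\delta}d\Big). \tag{15}$$
Then its part of $\xi_t$ can be estimated from $y^{t-1}$ with bounded mean square error, without feedback, whatever the other positions carry. If $w_t\equiv0$, the error can be made to tend to zero.

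#### 1) Encoder/decoder design

If $w_t\equiv0$, we encode $2^t\xi_t$, whose system matrix is $2A$. Bounded error for this sequence gives vanishing error for $\xi_t$. In both cases, write $\xi_t$ and $A$ for the encoded block and its matrix. Choose a Euclidean norm $|\cdot|$ in which $\|A\|\le\Lambda:=2^{a+2}$.

*Quantizer.* Take a $1/(16\Lambda)$-net in the unit ball with at most $(1+32\Lambda)^m$ points. Start with prediction $\pi_0=0$ and scale $\ell_0=1$, and let $e_t=\xi_t-\pi_t$.

- If $|e_t|\le\ell_t$, output a net point $\bar e_t$ nearest to $e_t/\ell_t$. Set $\pi_{t+1}=A(\pi_t+\ell_t\bar e_t)$ and $\ell_{t+1}=\max\{1,\ell_t/2\}$.
- Otherwise, output an overflow symbol. Set $\pi_{t+1}=A\pi_t$ and $\ell_{t+1}=8\Lambda\ell_t$.

The output fits in a word $\mu_t\in\mathbb F_2^R$ with $R=\lceil m(a+8)\rceil\le m(a+9)$. Unused words are read as overflows.

*Channel encoder.* The block's positions in $s_t$ carry
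$$v_t=\sum_{j\le t}Q_{t-j}\mu_j\quad\text{over }\mathbb F_2,$$
for binary matrices $Q_0,Q_1,\dots$ chosen below.

*Decoder.* Let $N_t$ be the largest $N\in\{1,\dots,M\}$ with $|g_t|\ge2^{N-M}$, or zero if there is none. Call the first $N_t$ positions *visible*. Let $\chi_t$ be the integer formed by the visible digits of $s_t$. Then $\rho_t=r_t/(g_t2^{M-N_t})$ satisfies
$$|\rho_t-\chi_t|\le1+|n_t|.$$
If $N_t=0$, set $\rho_t=\chi_t=0$.

For a candidate word $v$, let $\nu_t(v)$ be the minimum of $|\rho_t-\chi|$ over the $N_t$-digit integers $\chi$ that agree with $v$ on the block's visible positions. At time $t$, the decoder selects a message sequence minimizing $\sum_{j\le t}\nu_j(v_j)$. It runs the quantizer updates on that sequence and uses the result $\hat\pi_{t+1}$ as its estimate.

#### 2) Choice of the code

Let $\mathcal X(h)$ be the set of digitwise sums $\chi\oplus\chi'$ of integers in $[0,2^M)$ with $|\chi-\chi'|<h$. For integer $h\ge1$,
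$$|\mathcal X(h)|\le2h(M+1).$$
Indeed, the lowest $\lceil\log h\rceil$ digits have fewer than $2h$ values. After these are deleted, the two integers differ by at most one. Their digitwise sum is then $2^k-1$ for some $0\le k\le M$.

Put $H=7\sqrt{M+1}$ and $R'=R+3\log(M+1)+11$. Call the code *bad at length* $\Delta$ if there exist

- a message sequence of length $\Delta$ with nonzero first word,
- levels $N_j\in\{0,\dots,M\}$ with $\sum_jW(N_j)\ge R'\Delta$, and
- positive integers $h_j$ with $\sum_jh_j\le H\Delta$,

such that the visible digits of each $v_j$ agree with the corresponding digits of an $N_j$-digit member of $\mathcal X(h_j)$.

Choose the $Q_j$ independently and uniformly. For a fixed message sequence with $\mu_0\ne0$, the words $v_j$ are independent and uniform, because $v_j$ contains the fresh term $Q_j\mu_0$.

There are $\binom{\lfloor H\Delta\rfloor}{\Delta}\le(\mathrm eH)^\Delta$ choices of $(h_j)$, and each has $\prod_jh_j\le H^\Delta$. The code is therefore bad at length $\Delta$ with probability at most
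$$\big[2^R\,(M+1)\,\mathrm eH\cdot2H(M+1)\,2^{-R'}\big]^\Delta=(98\,\mathrm e/2048)^\Delta<4^{-\Delta}.$$
These probabilities sum to less than one. Fix a code that is bad at no length.

#### 3) Proof of sufficiency

*Channel errors.* Suppose the first wrong word in the decision at time $t$ has index $t_0$. Put $\Delta=t-t_0+1$, and let the following sums run over $t_0\le j\le t$. We show that
$$\sum N_j<\Big(M-1-\frac{a+\delta}d\Big)\Delta\qquad\text{or}\qquad\sum|n_j|>2\sqrt{M+1}\,\Delta. \tag{16}$$

Assume that neither holds. Then (15) gives
$$\sum W(N_j)\ge\big(m(a+\delta)-1\big)\Delta\ge R'\Delta.$$
The selected and true codewords agree before $t_0$, so $\sum\nu_j(\hat v_j)\le\sum(1+|n_j|)$. Let $\hat\chi_j$ attain $\nu_j(\hat v_j)$ and set $h_j=1+|\hat\chi_j-\chi_j|$. Then
$$\sum h_j\le\sum(3+2|n_j|)\le H\Delta,\qquad \hat\chi_j\oplus\chi_j\in\mathcal X(h_j).$$
By linearity and time invariance, the difference of the two message sequences makes the code bad at length $\Delta$. This contradiction proves (16).

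By (3), $\Pr(N_t=N)\le c_24^{-d(M-N-1)}$ for $0\le N\le M$. Hence $\mathbb E\,4^{d(M-N_t-1)}\le c_2(M+1)$. Chernoff's inequality bounds the probabilities of the two events in (16) by
$$\big[c_2(M+1)4^{-(a+\delta)}\big]^\Delta\qquad\text{and}\qquad\big[2\mathrm e^{-2(M+1)}\big]^\Delta .$$
Condition (15) implies $M\ge a+\delta$, so both are at most $2^{-(2a+11)\Delta}$. Both events are independent of the source.

*Quantization error.* Let $o_t=|e_t|/\ell_t$, choose $\gamma$ with $4^\gamma=16\Lambda$, and define
$$\Psi_t=\ell_t\max\{1,4o_t\}^\gamma\ \ge\ \max\{\ell_t,|e_t|\}.$$

Without overflow, $|e_{t+1}|\le\ell_{t+1}/8+|w_t|$. Thus $4o_{t+1}\le\max\{1,8|w_t|/\ell_{t+1}\}$, and also $\ell_{t+1}\le\max\{1,\Psi_t/2\}$.

With overflow, $o_t>1$ and $|e_{t+1}|\le\Lambda|e_t|+|w_t|$. Thus $4o_{t+1}\le\max\{o_t,8|w_t|/\ell_{t+1}\}$, and also $\ell_{t+1}o_t^\gamma=\Psi_t/2$.

Since $\ell_{t+1}\ge1$ and $\gamma\ge1$, both cases give
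$$\Psi_{t+1}\le\max\{\Psi_t/2,\ 1,\ (8|w_t|)^\gamma\}.$$
Gaussian variables have all moments, so $\sup_t\mathbb E\Psi_t^2<\infty$.

*Total error.* If the first wrong word is at $t_0$, both the true and decoded scales at time $j\ge t_0$ are at most $\ell_{t_0}(8\Lambda)^{j-t_0}$. Therefore
$$|\hat\pi_{t+1}-\pi_{t+1}|\le\sum_{j=t_0}^t2\Lambda^{t+1-j}\ell_{t_0}(8\Lambda)^{j-t_0}\le\ell_{t_0}(8\Lambda)^\Delta .$$
The scale $\ell_{t_0}$ depends only on the source, and $(8\Lambda)^2=2^{2a+10}$. It follows that
$$\mathbb E|\hat\pi_{t+1}-\pi_{t+1}|^2\le\sup_j\mathbb E\ell_j^2\sum_{\Delta\ge1}2\cdot2^{-\Delta}<\infty.$$
Together with the bound on $e_t$, this proves Lemma 4.

For the scalar plant, take $m=\omega=1$. Since $M-1\ge L-2$, condition (5) implies (15). Lemma 1 completes the proof of Theorem 1. ∎

**Remark 1.** For $d\ge1$, (3) gives $\mathbb E\{(1+g^2P)^{-1}\}=O(P^{-1}\log P)$. The perfect-feedback scheme of [1] thus achieves $L-O(\log\log P)$, which is the Shannon limit to first order. Theorem 1 shows that removing feedback multiplies the leading term by exactly $d/(d+1)$. Under Rayleigh fading, the required power rises from $|\lambda|^{2+o(1)}$ to $|\lambda|^{4+o(1)}$ as $|\lambda|\to\infty$.

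**Remark 2.** No return link with $\beta=o(\log P)$ changes the leading term. By (6), a binary symmetric link used once per step can restore the full leading term only if its crossover probability is at most $P^{-1/(d+1)+o(1)}$.

## IV. Vector Systems

A faster mode needs both more digits and stronger protection for each digit. The following function measures the combined demand. For $a\in[0,\infty)^n$, let
$$\mathcal L(a)=\inf\Big\{l>\frac{\max_ia_i}d:\ \sum_{i=1}^n\frac{a_i}{dl-a_i}\le\frac1d\Big\}.$$
For $a\ne0$, this is the largest root of the corresponding equation.

The function $\mathcal L$ is nondecreasing in each coordinate. It is the gauge of the convex set $\{r\in[0,d)^n:\sum_ir_i/(d-r_i)\le1/d\}$, so it is also subadditive. Finally, $\mathcal L(c,\dots,c)=(n+1/d)c$.

**Theorem 2.** Assume (3) with $d\ge1$, and let $a=(\log|\lambda_1|,\dots,\log|\lambda_n|)$. The plant (1) is stabilizable without feedback if
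$$\tfrac12\log P\ge\mathcal L(a)+(n+1/d)(\delta+2). \tag{17}$$
With any return link satisfying (4), it is stabilizable only if
$$\tfrac12\log P\ge\mathcal L(a)-k_0-(n+1/d)\beta/2. \tag{18}$$
Complex eigenvalues and nontrivial Jordan blocks are allowed.

*Proof.* Inequality (14) was proved for every $n$, and it says that $L+k_0\ge\mathcal L(b)$. Since $a_i\le b_i+\beta/2$, monotonicity and subadditivity give
$$\mathcal L(a)\le\mathcal L(b)+(n+1/d)\beta/2.$$
This proves (18).

Now assume (17). Subadditivity gives
$$\mathcal L(a_1+\delta,\dots,a_n+\delta)\le L-2\le M-1.$$
Let block $j$ of $A$ have dimension $m_j$ and eigenvalue modulus $2^{a^{(j)}}$. The numbers
$$\omega_j=\frac{m_j(a^{(j)}+\delta)}{M-1-(a^{(j)}+\delta)/d}$$
are then positive and sum to at most one.

It remains to find disjoint sets of positions with these shares. For every integer $k\ge1$, give block $j$ a token with deadline $\lceil k/\omega_j\rceil$. The number of tokens with deadline at most $N$ is $\sum_j\lfloor\omega_jN\rfloor\le N$. List the tokens in order of deadline, and give position $N$ to the owner of the $N$th token. Block $j$ then owns at least $\lfloor\omega_jN\rfloor$ of the first $N$ positions, so it has share $\omega_j$.

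Each block satisfies (15). Lemmas 4 and 1 complete the proof. ∎

**Remark 3.** Write $a_i=r_iL$ with fixed $r_i$, and let $P\to\infty$ with $\beta$ fixed. Up to its boundary, the stabilizable region is
$$r_i<d\ \text{ for all }i,\qquad\sum_i\frac{r_i}{1-r_i/d}<1.$$
The corresponding region for the feedback scheme of [1] is $\sum_ir_i<1$. Without feedback, the leading-order power requirement is no longer a function of $|\det A|$ alone.

**Remark 4.** The sufficient condition (17) holds for all $d>0$. For $d<1$ and $\beta=0$, (18) still holds for plants with $\max_ia_i\le d\mathcal L(a)/2$, with $k_0$ replaced by $1+\frac1{2d}\log(1/c_1)$. Indeed, if $L'=L+k_0<\mathcal L(a)$, each minimum in (7) is at least $a_i/(d\mathcal L(a))$. The left side of (7) is then at least $\mathcal L(a)>L'$, a contradiction.

## V. Numerical Illustrations

### A. Scalar Systems

Take Rayleigh fading, so that $g^2$ is exponential with mean one, and let $\beta=0$ and $w_t\equiv0$. At the powers below, Lemma 3 reduces to $\log|\lambda|\le\frac12(C_{\rm Sh}+\frac12)$. Entries are in bits per transmission.

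| $P$ | Shannon capacity | Achievable with feedback [1] | Upper bound without feedback |
|---|---|---|---|
| 20 dB | 2.94 | 2.31 | 1.72 |
| 40 dB | 6.23 | 5.09 | 3.36 |
| 60 dB | 9.55 | 8.10 | 5.02 |

The converse already separates the two settings at 20 dB. At 40 dB, feedback permits $|\lambda|$ up to about 34, while no scheme without feedback handles $|\lambda|\ge10.4$. The constants in (5) have not been optimized. That condition is vacuous at these powers and serves to establish the asymptotic law.

### B. Vector Systems

For two modes under Rayleigh fading,
$$\mathcal L(a_1,a_2)=a_1+a_2+\sqrt{a_1^2-a_1a_2+a_2^2}.$$
The square root is the first-order cost of losing feedback.

For $(a_1,a_2)=(2a,a)$ with $a$ large, feedback requires $L\approx3a$, while its absence requires $L\approx(3+\sqrt3)a$. The faster mode produces two thirds of the data but receives about 73% of the digit positions.

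## VI. Conclusion

For fading of diversity order at least one, we determined the mean square capacity without feedback to within $O(\log\log P)$. We obtained the stabilizability threshold of every vector plant to within $O(n\log\log P)$. Neither advance knowledge of the source nor a return link of bounded Rényi divergence changes the leading term.

The exact capacity at finite power remains open. So does the leading term for general plants when $d<1$, where the reflection inequality no longer covers the whole range needed.
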